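\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gl}{\mathrm{G}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\EN}[1]{\|#1\|_{\E}}
\newcommand{\MAF}{\texttt{MultiAirFed}}

\begin{document}

\title{A Short Proof and a Correction of the Convergence Bound for
Hierarchical Over-the-Air Federated Learning}
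\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Azimi-Abarghouyi and Fodor bounds the optimality gap of
the hierarchical over-the-air learning method \MAF\ for an $L$-smooth loss
with Polyak-\L{}ojasiewicz constant $\delta$. We show that the theorem is
false for some of the learning rates it admits, already for a quadratic loss,
and we give a short proof of a corrected version. The published inequality
holds, with all of its constants, whenever $(L+\delta)\mu K\le 2/5$, where
$\mu$ is the learning rate and $K$ is the number of updates per global
iteration. The constant $2/5$ is within a factor of four of the best possible.
On the whole published range of learning rates, the inequality holds once the
contraction factor $1-\mu K\delta$ is replaced by $(1-\mu\delta)^K$ and the
terms proportional to $L^2$ are multiplied by an explicit factor below $4.24$.
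The proof treats both learning phases and all noise sources together, using one
martingale, one descent inequality, and one drift inequality.
\end{abstract}

\begin{IEEEkeywords}
Federated learning, hierarchical systems, over-the-air computation,
convergence analysis.
\end{IEEEkeywords}

\section{Introduction}
In hierarchical federated learning (FL), devices train a common model through
edge servers, which in turn report to a core server. The \MAF\ method of
Azimi-Abarghouyi and Fodor \cite{source} is designed for wireless networks of
this kind. Each global iteration consists of $\tau$ steps with gradients
aggregated inside clusters, $\gamma$ local steps, and one aggregation of
models across clusters. The set of transmitting devices is random, and both
uplink and downlink are noisy. Theorem~1 of \cite{source} bounds the resulting
optimality gap, and the design guidelines of that paper are read off from it.
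Our aim is to obtain this bound by a short argument. The statement turns out
to be false as published, so we also give the correction it needs.

\subsection{Prior Art}
The closest work is \cite{source} itself. Its proof expands the loss once per
global iteration, around the initial model of a reference device, and then
estimates the inner products, drifts, and second moments of the two phases
separately. Bounds over whole global iterations, with learning rate conditions
of a similar shape, are given for quantized hierarchical FL in
\cite{liu,qhetfed}. We know of no other proof or earlier correction of the
theorem in \cite{source}.

A different approach follows the average of the local models at every step,
although no server computes it. It is used for local stochastic gradient
descent (SGD) in \cite{stich,wangjoshi,khaled}, under the
Polyak-\L{}ojasiewicz (PL) inequality \cite{karimi} in \cite{haddadpour}, and
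for hierarchical SGD in \cite{castiglia,wang}. We take from this literature
the averaged model and its one-step descent inequality. We also follow
\cite{khaled} in controlling the drift through the spread of the local
gradients around their mean. Finally, inequality \eqref{twopoint} below is an
averaged consequence of the interpolation inequality for smooth nonconvex
functions \cite{taylor}. Everything we use from these works is proved here.

\subsection{Key Contributions}
\textit{Counterexample:} The theorem of \cite{source} cannot be proved at its
stated strength. For admissible parameters, it promises a faster contraction
than noiseless gradient descent achieves on a quadratic (Proposition~1).

\textit{Corrected Bound:} We prove the published inequality unchanged under a
learning rate condition that is stricter by a constant factor. We also prove
it for all published learning rates, with two corrections of second order in
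$L\mu(\tau+\gamma)$ (Theorem~1 and Corollary~1).

\textit{Short Proof:} We weight the devices so that the averaged noise is a
martingale. Its total cost is then a single variance, read off at the end of
the global iteration. The spread of the local gradients increases the drift
but also improves the descent, and we let the two effects cancel. Once the
weights are defined, the proof no longer distinguishes between phases or types
of error.

\section{System Model}
\subsection{Network Topology}
There are $C$ collaborating clusters of $M$ devices each. We write $y$ for a
device and $x$ for its cluster, and $y_0$ for a reference device in cluster
$o$. In each uplink slot, a nonempty subset $\A^x$ of cluster $x$ is active,
and $\A=\bigcup_x\A^x$. The sets $\A^x$ are independent of each other and of
everything that precedes the slot. They have a common law, the same in all
slots, which is invariant under relabeling of the $M$ devices. The rule of
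\cite{source}, which compares i.i.d.\ fading gains with a threshold, has these
properties. The activity enters the bound through
\begin{align}
a=\E\Bigl\{\frac{1}{|\A^o|}\Bigr\},\ \
b=\E\Bigl\{\frac{1}{|\A|}\Bigr\},\ \
Q=\E\Bigl\{\sum_x\frac{|\A^x|^2}{|\A|^2}\Bigr\}.\nonumber
\end{align}

\subsection{Error Model}
An aggregated gradient reaches device $y$ with an uplink error $\bu^x$, shared
by its cluster, and its own downlink error $\bd_y$. The aggregated model
suffers a common uplink error $\bu^\Gl$ and downlink errors $\bd^\Gl_y$. These
are the errors $\beps$ of \cite{source}, divided by the corresponding numbers
of active devices. Their second moments are at most $U$, $D$, $U^\Gl$, and
$D^\Gl$, respectively. Any finite upper bounds may be used. In the notation of
\cite{source}, they are
\begin{align}
U&=\E\{|\A^o|^{-2}\}\,\E\{\|\beps_{\rm u}^{{\rm b}o}\|^2\},\nonumber\\
D&=\E\{|\A^o|^{-2}\}\,\E\{\|\beps_{{\rm d}_{y_0}}^{{\rm b}o}\|^2\},\nonumber\\
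U^\Gl&=\E\{|\A|^{-2}\}\,\E\{\|\beps_{\rm u}^{\rm b}\|^2\},\nonumber\\
D^\Gl&=\E\{|\A|^{-2}\}\,\E\{\|\beps_{{\rm d}_{y_0}}^{\rm b}\|^2\}.
\label{levels}
\end{align}
As in the analysis of \cite{source}, every device receives every broadcast.

\section{Learning Method}
The devices minimize a loss $F:\mathbb{R}^d\to\mathbb{R}$ with minimum value
$F^*$, starting from a common deterministic model $\bw_0^\Gl$. Let
$K=\tau+\gamma\ge1$, and let $\mu>0$ be the learning rate. The model of device
$y$ after $k$ updates in global iteration $t$ is $\bw_{y,k,t}$, and we drop
$t$ when it is fixed. The iteration starts from
\begin{align}
\label{start}
\bw_{y,0}=\bw_t^\Gl+\bd_y^\Gl,
\end{align}
with $\bd_y^\Gl=\mathbf{0}$ when $t=0$. Let $\bxi_{y,k}$ be the difference
between the mini-batch gradient of device $y$ and $\nabla F(\bw_{y,k})$. For
$0\le k<\tau$, with active sets $\A_k^x$, the update is
\begin{align}
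\bw_{y,k+1}=\bw_{y,k}-\mu\Bigl[\frac{1}{|\A_k^x|}\sum_{y'\in\A_k^x}
&\bigl(\nabla F(\bw_{y',k})+\bxi_{y',k}\bigr)\nonumber\\
&+\bu_k^x+\bd_{y,k}\Bigr].\label{intra}
\end{align}
For $\tau\le k<K$, it is
\begin{align}
\label{local}
\bw_{y,k+1}=\bw_{y,k}-\mu\bigl[\nabla F(\bw_{y,k})+\bxi_{y,k}\bigr].
\end{align}
After these $K$ updates, new active sets $\A_\tau^x$ are drawn and
\begin{align}
\label{global}
\bw_{t+1}^\Gl=\frac{1}{|\A_\tau|}\sum_{y\in\A_\tau}\bw_{y,K}+\bu^\Gl .
\end{align}
This is the recursion analyzed in \cite[Appendix~A]{source}. We call each
application of one of \eqref{start}--\eqref{global} a step.

\section{Convergence Analysis}
The first three assumptions are those listed in \cite{source}. The fourth
makes explicit what its proof uses when it treats the errors as centered and
independent.

\textbf{Assumption 1 (Lipschitz-Continuous Gradient):} The map $\nabla F$ is
$L$-Lipschitz, with $L>0$. In particular,
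\begin{align}
\label{smooth}
|F(\bw+\bn)-F(\bw)-\nabla F(\bw)^\top\bn|\le\tfrac{L}{2}\|\bn\|^2 .
\end{align}

\textbf{Assumption 2 (Variance Bound):} Given the past and the active sets of
the current step, $\bxi_{y,k}$ has mean zero and second moment at most
$s=\sigma^2/B$, where $B$ is the batch size.

\textbf{Assumption 3 (PL Inequality):} For some $\delta\in[0,L]$ and all
$\bw$, we have $\|\nabla F(\bw)\|^2\ge2\delta(F(\bw)-F^*)$.

The restriction $\delta\le L$ is automatic for nonconstant $F$, since
\eqref{smooth} with $\bn=-\nabla F(\bw)/L$ gives
$\|\nabla F\|^2\le2L(F-F^*)$.

\textbf{Assumption 4 (Centered, Uncorrelated Errors):} Given the past and the
active sets of the current step, the noise and error vectors generated in that
step have mean zero and are pairwise uncorrelated.

All noise generated before the aggregation \eqref{global} is summarized by two
numbers,
\begin{align}
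Z&=\mu^2\tau Q(as+U)+b\bigl(\mu^2\tau D+\mu^2\gamma s+D^\Gl\bigr),\label{Z}\\
N&=\mu^2\Bigl(\frac{\tau(\tau-1)}{2}+\tau\gamma\Bigr)(as+U+D)\nonumber\\
&\quad+\mu^2\frac{\gamma(\gamma-1)}{2}s+KD^\Gl .\label{N}
\end{align}
Here, $Z$ measures the noise that survives averaging, and $N$ measures the
noise carried by a single device, summed over the updates. We also put
\begin{align}
\theta=L\mu K,\qquad \eta=\tfrac12L^2\mu^2K(K-1).
\end{align}

\begin{theorem}
Let Assumptions 1--4 hold, and consider either of the following cases:
\begin{enumerate}
\item[(i)] $L\mu\le1$ and $\eta<1$, with $\rho=(1-\mu\delta)^K$ and
$\kappa=1/(1-\eta)$;
\item[(ii)] $(L+\delta)\mu K\le2/5$, with $\rho=1-\mu K\delta$ and
$\kappa=1$.
\end{enumerate}
Then, for every device $y_0$ and every $T\ge1$,
\begin{align}
&\E\{F(\bw_{y_0,0,T})\}-F^*\le\rho^T\bigl(F(\bw_0^\Gl)-F^*\bigr)\nonumber\\
&\quad+\frac{1-\rho^T}{1-\rho}\Bigl[\frac{L}{2}(Z+U^\Gl)
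+\kappa\frac{L^2\mu}{2}N\Bigr]+\frac{L}{2}D^\Gl,\label{main}
\end{align}
where the fraction is read as $T$ if $\rho=1$.
\end{theorem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

For comparison, Theorem~1 of \cite{source} assumes
\begin{align}
&\mu K\delta\le1,\qquad
L\mu\gamma+L^2\mu^2\frac{\gamma(\gamma-1)}{2}\le1,\nonumber\\
&L\mu\tau+L^2\mu^2\Bigl(\frac{\tau(\tau-1)}{2}+\tau\gamma\Bigr)\le1,
\label{oldcond}
\end{align}
and asserts that
\begin{align}
\E\{F(\bw_{y_0,0,T})\}-F^*&\le(1-\mu K\delta)^T
\bigl(F(\bw_0^\Gl)-F^*\bigr)\nonumber\\
&\quad+\frac{1-(1-\mu K\delta)^T}{\mu K\delta}\,\mathcal{E},\label{old}
\end{align}
where
\begin{align}
\label{bracket}
\mathcal{E}=\frac{L}{2}(Z+U^\Gl)+\frac{L^2\mu}{2}N
+\Bigl(L+\frac{L^2\mu K}{2}\Bigr)D^\Gl .
\end{align}
Substituting \eqref{levels}, \eqref{Z}, and \eqref{N} into \eqref{bracket}
reproduces the bracket printed in \cite{source} term by term. This assertion
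is false.

\begin{proposition}
Assumptions 1--4 and \eqref{oldcond} do not imply \eqref{old}, for any finite
noise levels and any $T\ge1$.
\end{proposition}
\begin{IEEEproof}
Take $F(\bw)=\frac L2\|\bw\|^2$, so that $\delta=L$. The gradient is linear,
the noise is centered, and the active sets are independent of the current
models. Hence, all devices have the same expected model, and each update
multiplies it by $1-L\mu$. By Jensen's inequality,
\begin{align}
\E\{F(\bw_{y_0,0,T})\}\ge(1-L\mu)^{2KT}F(\bw_0^\Gl).\nonumber
\end{align}
Thus, \eqref{old} fails for large $\|\bw_0^\Gl\|$ whenever
\begin{align}
\label{fail}
(1-L\mu)^{2K}>1-L\mu K\ge0 .
\end{align}
For $\tau=\gamma=1$ and $L\mu=1/2$, the left sides in \eqref{oldcond} are $1$,
$1/2$, and $3/4$, while \eqref{fail} reads $1/16>0$.
\end{IEEEproof}

\begin{remark}
The failure also occurs for the values $\tau=6$, $\gamma=2$ used in the
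experiments of \cite{source}. There, $L\mu=1/9$ satisfies \eqref{oldcond}, and
$(8/9)^{16}>0.15>1/9$. Moreover, \eqref{fail} holds for $\theta=4/5$ and large
$K$, because $e^{-8/5}>1/5$. So the constant $2/5$ in case (ii) cannot be
raised to $8/5$.
\end{remark}

\begin{remark}
The step marked $(f)$ in \cite[Appendix~A]{source} bounds the squared norm of
the sum of the two phases' contributions by the sum of their squared norms.
This omits a cross term, which is positive in the example. That proof also
treats accumulated noise as uncorrelated with later gradients, although those
gradients are evaluated at the noisy models. Our proof uses neither step.
\end{remark}

\begin{remark}
Assumption~4 idealizes the physical layer, here as in \cite{source}. We do not
derive it, or the closed forms given there for \eqref{levels}, from the
channel model. The counterexample does not depend on this idealization. In the
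transmission scheme of \cite{source}, the mean of a vector's entries is
removed before transmission and delivered without error. If every sample loss
is $\frac L2\|\bw\|^2$, adding $r\mathbf{1}$ to $\bw_0^\Gl$ therefore changes
no error term and adds $(1-L\mu)^{KT}r\mathbf{1}$ to the output. Under
\eqref{fail}, letting $r\to\infty$ again contradicts \eqref{old} for any
finite $\mathcal{E}$.
\end{remark}

The next corollary states what remains of the published theorem.

\begin{corollary}
Let Assumptions 1--4 hold. If $(L+\delta)\mu K\le2/5$, then \eqref{old} holds
exactly as published. If only \eqref{oldcond} holds, then \eqref{main} holds
with the constants of case (i), and these satisfy
\begin{align}
\rho\le1-\mu K\delta+\tfrac12(\mu K\delta)^2,\qquad
\kappa=\frac{1}{1-\eta}\le2+\sqrt5 .\nonumber
\end{align}
\end{corollary}
\begin{IEEEproof}
In case (ii), \eqref{main} implies \eqref{old} because
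$(1-\rho^T)/(1-\rho)\ge1$. Next, \eqref{oldcond} gives $L\mu\le1$, and adding
its last two conditions gives $\theta+\eta\le2$. As $\theta\ge\sqrt{2\eta}$,
we obtain $\eta\le3-\sqrt5<1$, which is the bound on $\kappa$. The bound on
$\rho$ follows from $\rho\le e^{-\mu K\delta}$.
\end{IEEEproof}

\section{Conclusions}
We gave a short convergence proof for \MAF. It recovers the published
optimality gap, with a smaller inter-cluster downlink term, when
$(L+\delta)\mu K\le2/5$. It gives a bound of the same form for every learning
rate allowed in \cite{source}, and a quadratic example shows that the
published bound itself cannot hold on that whole range. We have not determined
the exact set of parameters for which \eqref{old} is true, nor whether a
factor $\kappa>1$ is necessary in case (i).

\appendices
\section{Proof of Theorem 1}
Replace $F$, $\mu$, $\delta$ by $(F-F^*)/L$, $L\mu$, $\delta/L$, and divide
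the noise and errors in \eqref{intra}--\eqref{local} by $L$. The iterates and
$Z,N,\theta,\eta,\rho$ do not change. We may therefore take $L=1$, $F^*=0$,
and $\delta\le1$. For random vectors, write
$\langle\mathbf{a},\mathbf{b}\rangle=\E\{\mathbf{a}^\top\mathbf{b}\}$ and
$\EN{\mathbf{a}}^2=\langle\mathbf{a},\mathbf{a}\rangle$. By \eqref{smooth},
\begin{align}
\label{addnoise}
\E\{F(\bw+\bn)\}\le\E\{F(\bw)\}+\tfrac12\EN{\bn}^2
\end{align}
whenever $\E\{\bn\,|\,\bw\}=\mathbf{0}$.

Fix $t$, and let $\Delta_K$ be the expected loss of the average in
\eqref{global}, before $\bu^\Gl$ is added. It suffices to prove
\begin{align}
\label{round}
\Delta_K\le\rho\,\E\{F(\bw_t^\Gl)\}+\tfrac12Z+\tfrac12\kappa\mu N .
\end{align}
Indeed, \eqref{addnoise} gives
$\E\{F(\bw_{t+1}^\Gl)\}\le\Delta_K+U^\Gl/2$. Iterating over $t$ and applying
\eqref{addnoise} to the last broadcast \eqref{start} then yields \eqref{main}.

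\subsection{The Averaged Model}
Let $\bh_{y,k}$ be the bracket in \eqref{intra} or \eqref{local} with all
noise and error terms deleted. Then
\begin{align}
\label{split}
\bw_{y,k}=\bw_t^\Gl-\mu\sum_{j<k}\bh_{y,j}+\bn_{y,k},
\end{align}
where $\bn_{y,k}$ is the accumulated noise. By Assumptions 2 and 4, the
variances of its terms add, so $\EN{\bn_{y,k}}^2$ is at most
\begin{align}
N_k=D^\Gl+\mu^2\min(k,\tau)(as+U+D)+\mu^2(k-\tau)_+\,s.\nonumber
\end{align}
Note that $\sum_{k<K}N_k=N$.

The final sets $\A_\tau^x$ are independent of the whole history through the
$K$ updates, so we may reveal them early. Let $\Fc_k$ be generated by the
history up to the models $\bw_{y,k}$, by the sizes $|\A_\tau^x|$, and, if
$k\ge\tau$, by the sets $\A_\tau^x$ themselves. Put $\A_k^x=\A_\tau^x$ for
$k>\tau$, and let $\Fc_k^+$ be $\Fc_k$ together with the sets $\A_k^x$. With
$q_x=|\A_\tau^x|/|\A_\tau|$, define two probability vectors on the devices,
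\begin{align}
\pi_{y,k}=q_x\frac{\mathbf{1}\{y\in\A_k^x\}}{|\A_k^x|},\qquad
p_{y,k}=\E\{\pi_{y,k}\,|\,\Fc_k\}.\nonumber
\end{align}
By symmetry, $p_{y,k}=q_x/M$ for $k<\tau$, while
$p_{y,k}=\pi_{y,k}=\mathbf{1}\{y\in\A_\tau\}/|\A_\tau|$ for $k\ge\tau$. Set
\begin{align}
\bar\bw_k&=\sum_yp_{y,k}\bw_{y,k},\qquad
\bz_k=\sum_yp_{y,k}\bn_{y,k},\nonumber\\
\bmm_k&=\sum_y\pi_{y,k}\nabla F(\bw_{y,k}).\nonumber
\end{align}
For $j<k$, we have $\sum_yp_{y,k}\bh_{y,j}=\bmm_j$ and
\begin{align}
\label{jensen}
\sum_yp_{y,k}\|\bh_{y,j}-\bmm_j\|^2\le
\sum_y\pi_{y,j}\|\nabla F(\bw_{y,j})-\bmm_j\|^2 .
\end{align}
For $j\ge\tau$, both statements are identities. For $j<\tau$, the vector
$\bh_{y,j}$ is the mean gradient over $\A_j^x$, and both weight vectors give
cluster $x$ the mass $q_x$. This gives the first statement, and Jensen's
inequality gives the second. Averaging \eqref{split}, we obtain
\begin{align}
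\label{avg}
\bar\bw_k=\bw_t^\Gl-\mu\sum_{j<k}\bmm_j+\bz_k .
\end{align}

Given $\Fc_k^+$, the weight $p_{y,k+1}$ and the noise $\bn_{y,k+1}$ are
independent, with means $p_{y,k}$ (by symmetry) and $\bn_{y,k}$. Hence,
$\E\{\bz_{k+1}\,|\,\Fc_k^+\}=\bz_k$, and the increments of $\bz_k$ are
orthogonal. With $v_0=\EN{\bz_0}^2$ and $v_{k+1}=\EN{\bz_{k+1}-\bz_k}^2$, it
follows that
\begin{align}
\label{mart}
\sum_{k=0}^{K}v_k=\EN{\bz_K}^2\le Z .
\end{align}
For the last inequality, note that $\bz_K$ is the average of $\bn_{y,K}$ over
$\A_\tau$. Noise shared by cluster $x$ enters it with weight $q_x$, and noise
private to a device of $\A_\tau$ with weight $1/|\A_\tau|$. These give the two
terms of \eqref{Z}.

\subsection{Descent and Drift}
Let $\Delta_k=\E\{F(\bar\bw_k)\}$ and $\bG_k=\nabla F(\bar\bw_k)$. From
\eqref{avg}, \eqref{addnoise}, and \eqref{smooth},
\begin{align}
\Delta_0&\le\E\{F(\bw_t^\Gl)\}+\tfrac12v_0,\label{first}\\
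\Delta_{k+1}&\le\Delta_k-\mu\langle\bG_k,\bmm_k\rangle
+\tfrac{\mu^2}{2}\EN{\bmm_k}^2+\tfrac12v_{k+1}.\label{descent}
\end{align}
Draw a device with probabilities $\pi_{y,k}$, using fresh randomness. Call its
model $\bw_k$, and put $\bg_k=\nabla F(\bw_k)$. Then
$\E\{\bw_k\,|\,\Fc_k\}=\bar\bw_k$ and $\E\{\bg_k\,|\,\Fc_k^+\}=\bmm_k$. The
drift and the gradient spread are
\begin{align}
V_k=\EN{\bw_k-\bar\bw_k}^2,\qquad S_k=\EN{\bg_k-\bmm_k}^2,\nonumber
\end{align}
and $V$ and $S$ denote their sums over $0\le k<K$.

A mean minimizes the mean squared distance. So $V_k$ can only increase if
$\bar\bw_k$ is replaced by $\bar\bw_k-\bz_k$. By \eqref{split} and
\eqref{avg}, device $y$ differs from this point by
$\bn_{y,k}-\mu\sum_{j<k}(\bh_{y,j}-\bmm_j)$. The weights $p_{y,k}$ are
independent of the noise, so the triangle inequality and \eqref{jensen} give
\begin{align}
\sqrt{V_k}\le\sqrt{N_k}+\mu\sum_{j<k}\sqrt{S_j}
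\le\sqrt{N_k}+\mu\sqrt{kS}.\nonumber
\end{align}
Taking Euclidean norms over $k$ yields $\sqrt V\le\sqrt N+\sqrt{\eta S}$. By
the Cauchy-Schwarz inequality,
\begin{align}
\label{drift}
V\le(1+c\eta)(N+S/c)\qquad\text{for every }c>0 .
\end{align}

\subsection{Case (i)}
Since $\mu\le1$, completing the square in \eqref{descent} and using
$\EN{\bG_k}^2\ge2\delta\Delta_k$ gives
\begin{align}
\Delta_{k+1}\le(1-\mu\delta)\Delta_k+\tfrac{\mu}{2}\EN{\bG_k-\bmm_k}^2
+\tfrac12v_{k+1}.\nonumber
\end{align}
By orthogonality and the Lipschitz property,
\begin{align}
0\le\EN{\bG_k-\bmm_k}^2=\EN{\bG_k-\bg_k}^2-S_k\le V_k-S_k.\nonumber
\end{align}
We iterate, bound the powers of $1-\mu\delta$ on the added terms by one, and
use \eqref{first} and \eqref{mart}. This gives
\begin{align}
\Delta_K\le\rho\,\E\{F(\bw_t^\Gl)\}+\tfrac12Z+\tfrac{\mu}{2}(V-S).\nonumber
\end{align}
For $c=\kappa=1/(1-\eta)$, \eqref{drift} says that $V-S\le\kappa N$. This
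proves \eqref{round}.

\subsection{Case (ii)}
To recover the published constants, we apply the PL inequality at the local
models as well. Fix $k<K$, and write $\bg=\bg_k$ and
\begin{align}
\bar\bg=\E\{\bg\,|\,\Fc_k\},\quad\br=\bG_k-\bar\bg,\quad
W=\EN{\bg-\bar\bg}^2 .\nonumber
\end{align}
By orthogonality, $\EN{\bg}^2=\EN{\bar\bg}^2+W$ and
\begin{align}
\label{pyth}
S_k\le W,\qquad\EN{\br}^2+W=\EN{\bG_k-\bg}^2\le V_k .
\end{align}
Use \eqref{smooth} to bound $\E\{F(\bw_k+\br/2)\}$ from below around
$\bar\bw_k$, and from above around $\bw_k$. Since $\br$ is
$\Fc_k$-measurable, the two bounds give
\begin{align}
&\Delta_k+\tfrac12\langle\bG_k,\br\rangle-\tfrac12V_k-\tfrac18\EN{\br}^2
\nonumber\\
&\qquad\le\E\{F(\bw_k)\}+\tfrac12\langle\bar\bg,\br\rangle
+\tfrac18\EN{\br}^2 .\label{twopoint}
\end{align}
The PL inequality at $\bw_k$ therefore yields
\begin{align}
\label{localPL}
2\delta\Delta_k\le\EN{\bg}^2+\delta\bigl(V_k-\tfrac12\EN{\br}^2\bigr).
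\end{align}

Let $\omega_k=1-(K-k)\mu\delta$, which increases from $\omega_0=\rho>0$ to
$\omega_K=1$. Put $\lambda=\theta-\mu$ and $\nu=1-\omega_{k+1}$, so that
$0\le\nu\le\lambda\le\theta\le2/5$ and $\eta=\lambda\theta/2$. We have
$\langle\bG_k,\bmm_k\rangle=\langle\bG_k,\bar\bg\rangle$ and
$\EN{\bmm_k}\le\EN{\bg}$. Hence, \eqref{descent} gives
\begin{align}
&\omega_{k+1}\Delta_{k+1}-\omega_k\Delta_k\le
\tfrac{\mu}{2}R_k+\tfrac12v_{k+1},\label{tele}\\
&R_k=2\delta\Delta_k-2(1-\nu)\langle\bG_k,\bar\bg\rangle+\mu\EN{\bg}^2 .
\nonumber
\end{align}
Bound $2\delta\Delta_k$ by $\EN{\bG_k}^2$ with weight $1-\lambda$, and by
\eqref{localPL} with weight $\lambda$. Substituting $\bG_k=\bar\bg+\br$, we
get
\begin{align}
R_k\le{}&-(1-\mu-2\nu)\EN{\bar\bg}^2
-2(\lambda-\nu)\langle\bar\bg,\br\rangle\nonumber\\
&+(1-\lambda-\lambda\delta/2)\EN{\br}^2+\theta W+\lambda\delta V_k .\nonumber
\end{align}
The first line on the right is at most $\lambda\theta\EN{\br}^2$, because
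$-2\langle\bar\bg,\br\rangle\le\EN{\bar\bg}^2/\theta+\theta\EN{\br}^2$ and
\begin{align}
(\lambda-\nu)/\theta=1-(\mu+\nu)/\theta\le1-\mu-2\nu.\nonumber
\end{align}
Thus, $R_k\le\beta\EN{\br}^2+\theta W+\lambda\delta V_k$, where
$\beta=1-\lambda(1-\theta+\delta/2)$. The hypothesis reads
$\theta(1+\delta)\le2/5$, and it implies
$5\theta/2\le1/(1+\delta)\le1-\delta/2$. Consequently,
\begin{align}
\beta+\lambda\delta&=1-\lambda(1-\theta-\delta/2)
\le1-\tfrac32\lambda\theta=1-3\eta,\nonumber\\
\beta-\theta&\ge(1-\theta)^2-\tfrac12\theta\delta
\ge(1-\theta-\theta\delta)^2\ge\tfrac{9}{25}>\tfrac13 .\nonumber
\end{align}
With \eqref{pyth}, these give
\begin{align}
R_k\le(\beta+\lambda\delta)V_k-(\beta-\theta)W
\le(1-3\eta)V_k-\tfrac13S_k .\nonumber
\end{align}
By \eqref{drift} with $c=3$, we have $(1-3\eta)V\le V/(1+3\eta)\le N+S/3$, so
$\sum_kR_k\le N$. Summing \eqref{tele} over $k$ and using \eqref{first} and
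\eqref{mart} proves \eqref{round} with $\kappa=1$.\hfill$\blacksquare$

\end{document}
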